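# The Price of Distribution-free Risk Pooling on Metric Networks Is Θ(√log\* n) for Uncorrelated Demands at a Fixed Service Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that knows only the means and variances of uncorrelated demands may plan as if they were independent, and so overstate the benefit of pooling. We determine how large this error can be in a single-period network of $n$ locations. Fulfillment costs form a metric, the underage cost is $\kappa\ge1$ times the overage cost, and costs are measured net of in-location fulfillment. We compare the minmax cost with the optimal cost under independent demands whose mean absolute deviations are at least half their standard deviations. The largest possible ratio is $\Theta(\sqrt\kappa+\sqrt{\log^*n})$, where $\log^*$ is the iterated logarithm. The upper bound is achieved by a network version of Scarf's rule, computed from one second-order cone program. The lower bound comes from networks that pool independent demands better than the square-root law allows. On these networks the normal distribution also understates the minmax cost by an unbounded factor, even when $\kappa=1$.

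*Key words:* risk pooling, newsvendor networks, distribution-free optimization, linear decision rules, optimal transport

---

## 1. Introduction

Online retailers can serve an order from many warehouses, so a surplus in one region can cover a shortage in another. The value of this flexibility depends on the joint distribution of demands. Govindarajan, Sinha and Uichanco (2019) showed that a planner who fits a normal distribution to the first two moments can overestimate this value. They proposed minimizing the worst-case expected cost over all distributions with those moments.

This raises a quantitative question: how far apart can the two assessments be on a large network? For uncorrelated demands, the normal model makes two assumptions. It fixes the marginal distributions, and it replaces zero correlation by independence. The first assumption already matters at a single location. The next example shows how the second could matter in a network.

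**Example 1.** Let underage and overage costs be equal, and split the locations into $k$ groups. Suppose the expected cost is 1 when the demands of one group fluctuate normally and all others equal their means. An adversary can pick one group at random, multiply its fluctuations by $\sqrt k$, and hold the other groups at their means. This preserves all means and covariances, and costs $\sqrt k$. Independent normal demands cost $k$ without pooling, and $\sqrt k$ with complete pooling (Eppen 1979). So this adversary gains only on a network that pools independent risks *better* than the square-root law.

We show that such networks exist. We also show that they must be enormous, and that no other adversary does essentially better.

### Main Results and Contributions

All results concern a single period, metric fulfillment costs, uncorrelated demands and a cost ratio $\kappa\ge1$, with costs net of in-location fulfillment.

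1. We give an inventory rule that uses only means and variances. Its worst-case cost is at most $O(\sqrt\kappa+\sqrt{\log^*n})$ times the optimal cost under any independent demands whose mean absolute deviations are comparable to their standard deviations (Theorem 1). The bound does not depend on the dimension or the aspect ratio of the metric.
2. We prove a matching lower bound for every $n$ and $\kappa$, using nonnegative two-point demands (Theorem 2). For normal demands and $\kappa=1$, the same networks give a ratio of at least order $\sqrt{\log^*n/\log\log^*n}$.
3. When coefficients of variation are at most 1, the rule is an $O(\sqrt\kappa+\sqrt{\log^*n})$-approximation for the minmax problem (Corollary 1).

The results are about orders of growth. The constants in the upper bound are large, and the networks in the lower bound have tower-type size.

### 1.1. Literature Review

The distribution-free newsvendor is due to Scarf (1958); see also Gallego and Moon (1993). Govindarajan et al. (2019) analyze two identical locations in closed form, and give a semidefinite upper bound for nested fulfillment costs.

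The closest guarantee is that of Foussoul and Goyal (2025). They treat uncorrelated demands with bounded coefficients of variation, and obtain approximation ratios $O(\log^4n)$ on general metrics and $O(\log n)$ in fixed Euclidean dimension. Their ratios do not depend on $\kappa$, and they also treat sequential fulfillment. Our ratio improves on theirs for fixed $\kappa$, and it holds against the smaller benchmark of independent demands. Fafe and Goyal (2026) give a heuristic for a known distribution. Chou et al. (2006) apply linear decision rules to robust transshipment, and our rule is of this type.

Bimpikis and Markakis (2016) show that heavy tails reduce the benefit of pooling. Agrawal et al. (2012) compare independent demands with the worst coupling of given marginals. Our adversary may change the marginals but must keep demands uncorrelated.

Our study is also related to random matching (Ajtai et al. 1984). In the plane, linear routing gives the correct order of the matching cost (Ambrosio et al. 2019), and the Fourier proof of Bobkov and Ledoux (2021) extends to weakly dependent samples. We find the exact worst-case loss of linear routing over all finite metrics. Comparing uncorrelated with independent inputs is related to the cotype of transportation cost spaces, for which Dilworth et al. (2026) prove uniform bounds on a class of series-parallel graphs.

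Our lower bound starts from the known fact that these spaces can contain copies of $\ell_\infty^k$ (Godefroy and Kalton 2003). It uses edge replacement in the style of diamond and Laakso graphs. Our upper bound uses the heat kernel method of Nash (1958). It also draws on the idea that harmonic functions locally span few dimensions (Colding and Minicozzi 1997; for martingale dimension, Hino 2013 and Chen and Murugan 2026). We prove the quantitative forms that we need.

### 1.2. Preliminaries

Let $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$ and $x^-=(-x)^+$. The number $\log^*n$ counts the applications of $\log_2$ needed to bring $n$ to at most 1. We set
$$J=\max(1,\log^*n).$$
We write $A\lesssim B$ if $A\le KB$ for a universal constant $K$. The symbol $\preceq$ is the positive semidefinite order, $|\cdot|$ is the Euclidean norm, and $\delta_v$ is the unit mass at $v$.

## 2. The General Model

We use the model of Govindarajan et al. (2019). A firm chooses inventory levels $\mathbf y\ge0$, observes demands $\mathbf D$, and fulfills them at minimum cost. The per-unit overage and penalty costs are $h>0$ and $p$. Serving region $j$ from node $i$ costs $s_{ij}$ per unit, with $s_{ii}=s_0$.

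We assume that $\ell_{ij}=s_{ij}-s_0$ is a metric, and that the underage cost $b=p-s_0$ satisfies $\kappa:=b/h\ge1$. After subtracting the term $s_0\sum_jd_j$, which no decision affects, the cost is
$$C(\mathbf y,\mathbf D)=\min_{\mathbf Z\ge0}\Big\{h\sum_i\Big(y_i-\sum_jz_{ij}\Big)+b\sum_j\Big(d_j-\sum_iz_{ij}\Big)+\sum_{i,j}\ell_{ij}z_{ij}\ :\ \sum_jz_{ij}\le y_i,\ \sum_iz_{ij}\le d_j\Big\}.$$

**Lemma 1.** *For $\mathbf y,\mathbf D\ge0$,*
$$C(\mathbf y,\mathbf D)=\max\{\lambda^\top(\mathbf D-\mathbf y):\ -h\le\lambda_i\le b,\ |\lambda_i-\lambda_j|\le\ell_{ij}\}.\tag1$$

For distributions that allow negative demand, such as the normal, we take (1) as the definition of the cost.

Let $\mathcal F$ be the set of distributions on $\mathbb R^n$ with mean $\mathbf m\ge0$ and covariance $\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$, where $\sigma_i\ge0$. Let $\mathcal F_{\ge0}$ consist of those with nonnegative support. The minmax cost, and the optimal cost under a known $f\in\mathcal F$, are
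$$C^*=\inf_{\mathbf y\ge0}\sup_{f\in\mathcal F_{\ge0}}\mathbb E_f[C(\mathbf y,\tilde{\mathbf D})],\qquad C_f^*=\inf_{\mathbf y\ge0}\mathbb E_f[C(\mathbf y,\tilde{\mathbf D})].$$

We call $f\in\mathcal F$ *$a$-regular* if its coordinates are independent and $\mathbb E_f|\tilde d_i-m_i|\ge a\sigma_i$ for all $i$. Independent normal, uniform, exponential and symmetric two-point demands are all $\frac12$-regular. Without some such condition, $C^*/C_f^*$ is unbounded even for one location.

Section 3 gives the upper bound on $C^*/C_f^*$, and Section 4 gives the lower bound. The proofs are in the appendices.

## 3. The Upper Bound

### 3.1. A Network Version of Scarf's Rule

Add a node $0$ that represents overage and underage, and consider the complete graph on $\{0\}\cup[n]$. For each location $i$, choose a signed unit flow $z^i$ from $i$ to $0$. If each deviation $\tilde d_i-m_i$ is routed along $z^i$, then the load on edge $e$ has standard deviation
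$$\tau_e=\Big(\sum_i\sigma_i^2(z_e^i)^2\Big)^{1/2}.$$
Solve the second-order cone program
$$\bar C=\min_{z^1,\dots,z^n}\ \sum_{1\le i<j\le n}\ell_{ij}\tau_{ij}+\sqrt{bh}\sum_{i\in[n]}\tau_{0i},\tag2$$
and stock
$$y_i^{\mathrm H}=m_i+\frac{\tau_{0i}}2\Big(\sqrt{b/h}-\sqrt{h/b}\Big).\tag3$$
Thus each node applies Scarf's rule to the risk that the routing assigns to it.

**Proposition 1.** *Every $f\in\mathcal F$ satisfies $\mathbb E_f[C(\mathbf y^{\mathrm H},\tilde{\mathbf D})]\le\bar C$. In particular, $C^*\le\bar C$.*

The main result compares this bound with the cost of a planner who faces independent demands, knows their distribution, and routes optimally.

**Theorem 1.** *For every metric network with $\kappa\ge1$, and every $a$-regular $f\in\mathcal F$ with $a>0$,*
$$C_f^*\le\bar C\lesssim\frac{\sqrt\kappa+\sqrt J}{a}\,C_f^*.$$

### 3.2. The Role of Electrical Networks

Give each edge a conductance $w_e>0$. Let $R_i$ be the effective resistance between $i$ and $0$, and put
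$$T=\sum_i\sigma_i^2R_i.$$
This is the expected energy of electrical routing, which is feasible in (2). To compare it with optimal routing, we construct dual prices that are correlated with demand and obey deterministic bounds.

**Proposition 2.** *For any conductances, there are independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$, a random function $F$ on $[n]$ defined on the same probability space, and deterministic numbers $\rho_e\ge0$ such that*
$$\mathbb E\sum_i\sigma_i\varepsilon_iF(i)\ge T,\qquad\sum_ew_e\rho_e^2\lesssim T,$$
*and, for every realization,*
$$|F(i)-F(j)|\le\sqrt J\,\rho_{ij},\qquad|F(i)|\le\rho_{0i}.$$

The proof is in Appendix B; here is the idea. We split $T$ among localized bumps of geometrically decreasing heights, and add the bumps in order with signs correlated with demand. A bump is skipped if the earlier bumps are already steep on its support. Few bumps are skipped if the gradients of the earlier bumps effectively span few dimensions there.

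We show that the bumps whose ages lie between $g$ and $e^{\Omega(g)}$ contribute only $O(1)$ dimensions together. There are $O(\log^*n)$ such ranges of ages, which accounts for the factor $\sqrt J$.

## 4. The Lower Bound

**Theorem 2.** *For every $n\ge1$ and $\kappa\ge1$, there is a metric network with at most $n$ locations, and a distribution $f\in\mathcal F_{\ge0}$ with independent symmetric two-point coordinates, such that*
$$C^*\gtrsim(\sqrt\kappa+\sqrt J)\,C_f^*>0.$$
*For $\kappa=1$, the normal distribution $\mathcal N\in\mathcal F$ on this network satisfies*
$$C^*\gtrsim\sqrt{J/\log(2J)}\;C_{\mathcal N}^*.$$

The network realizes Example 1 in its extreme form: serving $k$ independent groups together costs only a constant times as much as serving one.

The building block is a grid with the $\ell_\infty$ metric, where one diagonal move carries flow in $k$ directions at once. We convert these directions, one at a time, into independent demands at individual locations. Each conversion routes a long lane through exponentially many copies of the previous network, so $k$ conversions give a tower of height $O(k)$.

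**Corollary 1.** *(i) Over metric networks with at most $n$ locations and cost ratio $\kappa\ge1$, and over $\frac12$-regular $f\in\mathcal F_{\ge0}$ with $C_f^*>0$,*
$$\sup\frac{C^*}{C_f^*}=\Theta(\sqrt\kappa+\sqrt J)\qquad\text{and}\qquad\sup\frac{\bar C}{C_f^*}=\Theta(\sqrt\kappa+\sqrt J).$$
*(ii) If $\sigma_i\le m_i$ for all $i$, then the worst-case expected cost of $\mathbf y^{\mathrm H}$ is $O(\sqrt\kappa+\sqrt J)\,C^*$.*

Part (i) combines Proposition 1 with the two theorems. For part (ii), apply Theorem 1 to the independent demands $m_i\pm\sigma_i$. Their distribution lies in $\mathcal F_{\ge0}$, so $C_f^*\le C^*$.

## 5. Conclusion

On a metric network, zero correlation gives almost all the pooling benefit of regular independent demands. Beyond the single-location term $\sqrt\kappa$, the network adds a term of order at most $\sqrt{\log^*n}$ to the cost ratio, and this order is attained.

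Two questions remain. For the normal benchmark alone, our bounds differ by a factor of order $\sqrt{\log\log^*n}$. Also, Theorem 2 concerns the value of distributional information, and does not rule out a constant-factor algorithm for the minmax problem.

---

# Appendices

## Appendix A: Proofs for Sections 2 and 3

### A.1. Proof of Lemma 1

The dual linear program maximizes $\lambda^\top\mathbf D-\pi^\top\mathbf y$ subject to $\lambda_j-\pi_i\le\ell_{ij}$, $\lambda\le b$ and $\pi\ge-h$. Taking $\pi=\lambda$ gives "$\ge$" in (1).

Conversely, for a feasible pair put $\hat\lambda_j=\min\{b,\min_i(\pi_i+\ell_{ij})\}$. Then $\hat\lambda$ is feasible in (1), and $\lambda\le\hat\lambda\le\pi$. Since $\mathbf y,\mathbf D\ge0$, replacing both vectors by $\hat\lambda$ does not lower the objective. ∎

### A.2. Proof of Proposition 1

Let $X_e=\sum_i(\tilde d_i-m_i)z^i_e$, with the edges at $0$ oriented toward $0$, and let $u_i=y^{\mathrm H}_i-m_i$. By (1) and flow conservation,
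$$C(\mathbf y^{\mathrm H},\tilde{\mathbf D})\le\sum_{1\le i<j}\ell_{ij}|X_{ij}|+\sum_i\big[b(X_{0i}-u_i)^++h(X_{0i}-u_i)^-\big].$$
Each $X_e$ has mean zero and standard deviation $\tau_e$, so $\mathbb E|X_{ij}|\le\tau_{ij}$. The $i$th bracket has expectation at most
$$\tfrac{b+h}2\sqrt{\tau_{0i}^2+u_i^2}-\tfrac{b-h}2u_i=\sqrt{bh}\,\tau_{0i}.\qquad∎$$

### A.3. Proof of Theorem 1

The first inequality follows from Proposition 1. For the second, define
$$\|x\|=\max\{\lambda^\top x:\ |\lambda_i|\le h,\ |\lambda_i-\lambda_j|\le\ell_{ij}\},\qquad B_0=\mathbb E\|(\sigma_i\varepsilon_i)_i\|.$$
Let $\tilde{\mathbf D}'$ be an independent copy of $\tilde{\mathbf D}$. Since $b\ge h$, every $\mathbf y$ satisfies
$$\mathbb E_f[C(\mathbf y,\tilde{\mathbf D})]\ge\mathbb E\|\tilde{\mathbf D}-\mathbf y\|\ge\tfrac12\mathbb E\|\tilde{\mathbf D}-\tilde{\mathbf D}'\|\ge\tfrac12\mathbb E\big\|(\varepsilon_i\,\mathbb E|\tilde d_i-\tilde d_i'|)_i\big\|\ge\tfrac a2B_0.$$
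The third step uses independence, symmetry and Jensen's inequality. The last step uses $\mathbb E|\tilde d_i-\tilde d_i'|\ge a\sigma_i$, and the fact that $\mathbb E\|(t_i\varepsilon_i)_i\|$ is even and convex in each $t_i$. It remains to show that $\bar C\lesssim(\sqrt\kappa+\sqrt J)B_0$.

Put $\ell_{0i}=h$. By duality, $\|x\|$ is the minimum cost of a flow with divergence $x_i$ at each $i\in[n]$. Choose an optimal flow $z(\varepsilon)$ for each vector $(\sigma_i\varepsilon_i)_i$. For $\delta>0$, let $q_e=\mathbb E|z_e(\varepsilon)|+\delta$ and $B=\sum_e\ell_eq_e$. With $\omega=(\kappa J)^{-1/2}$, take the conductances
$$w_{ij}=q_{ij}/\ell_{ij},\qquad w_{0i}=\omega q_{0i}/h.$$
Proposition 2, summation by parts with $F(0)=0$, and the Cauchy–Schwarz inequality give
$$T\le\sqrt J\sum_{1\le i<j}q_{ij}\rho_{ij}+\sum_iq_{0i}\rho_{0i}\lesssim\sqrt{(J+1/\omega)B}\,\sqrt T.$$
Hence $T\lesssim(J+1/\omega)B$.

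Now use the unit electrical flows in (2). They satisfy $\sum_e\tau_e^2/w_e=T$, so
$$\bar C\le\sqrt T\Big(\sum_{1\le i<j}w_{ij}\ell_{ij}^2+bh\sum_iw_{0i}\Big)^{1/2}\lesssim B\sqrt{(J+1/\omega)(1+\omega\kappa)}=B(\sqrt J+\sqrt\kappa).$$
Let $\delta\to0$. ∎

## Appendix B: Proof of Proposition 2

Notation in this appendix is local, apart from $n,J,T,\sigma_i$ and $w_e$. We may assume $T>0$.

Replace each edge $e$ by an interval of length $1/w_e$. Let $\mathcal H$ be the space of continuous functions on the resulting network that vanish at node $0$ and have a square-integrable weak derivative on each edge. Put
$$\mathcal E(u,v)=\int u'v',\qquad\mathcal E(u)=\mathcal E(u,u).$$
For vector-valued functions we sum over coordinates. We use freely that $u'=0$ almost everywhere on each level set of $u$.

Let $\mu$ be the measure with mass $\sigma_i^2$ at vertex $i$, and let $V$ be its support. Let $M\ge2$ be a large universal constant, to be fixed in Lemma 4. Until then, implicit constants do not depend on $M$.

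### B.1. Decomposition into Pieces

A *piece* $\alpha$ consists of a nonempty set $A_\alpha\subseteq V$ and a *height* $r_\alpha\in M^{\mathbb Z}$. Its *mass*, *share* and *capacity* are
$$\mu_\alpha=\mu(A_\alpha),\qquad t_\alpha=r_\alpha\sqrt{\mu_\alpha},\qquad c_\alpha=t_\alpha/r_\alpha^2=\mu_\alpha/t_\alpha.$$
We write $\|\cdot\|_\alpha$ and $\langle\cdot,\cdot\rangle_\alpha$ for the norm and inner product of $L^2(A_\alpha,\mu)$.

**Lemma 2.** *There is a family of at most $2^n$ pieces, with $\sum t_\alpha\gtrsim T/M$, that has the following properties.*

*(a) Each piece has a function $\theta_\alpha\in\mathcal H$ with*
$$0\le\theta_\alpha\le1,\qquad\mathcal E(\theta_\alpha)\le32c_\alpha,\qquad\|\theta_\alpha\|_\alpha^2\ge\mu_\alpha/16.$$
*For pieces of equal height, the sets $\Omega_\alpha=\{\theta_\alpha>0\}$ are disjoint.*

*(b) For each piece and each $\delta\in(0,1]$, there are at most $120/\delta^2$ orthonormal functions $e_j\in L^2(A_\alpha,\mu)$ such that every $u\in\mathcal H$ vanishing off $\Omega_\alpha$ satisfies*
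$$\|u\|_\alpha^2\le\delta t_\alpha\mathcal E(u)+\sum_j\langle u,e_j\rangle_\alpha^2.$$

*Proof.* **Selection.** For each $r\in M^{\mathbb Z}$, start with $R=V$. Call a nonnegative $u\in\mathcal H$ *admissible* if $A=R\cap\{u>0\}$ is nonempty and
$$\int_Au^2d\mu\ge r\sqrt{\mu(A)}\,\mathcal E(u).$$
Choose an admissible $u_\alpha$ for which $\mu(A)$ is smallest. Record the piece $(A,r)$, and remove $A$ from $R$. Repeat while admissible functions exist.

Let $m_r(y)$ be the mass of the piece of height $r$ containing $y$, or $\infty$ if there is none. For $u\ge0$ with $\mu\{u>0\}\le m$, we have
$$\int_{\{m_r>m\}}u^2d\mu\le r\sqrt m\,\mathcal E(u).\tag4$$
To see this, consider the first time the procedure chooses a piece of mass greater than $m$, or stops. At that time $R\supseteq\{m_r>m\}$, and $u$ is not admissible.

**Total share.** Minimizing $\mathcal E$ over extensions from $V$ gives a Dirichlet form on $L^2(V,\mu)$. Its matrix is a Schur complement of the grounded Laplacian, so its eigenvalues satisfy $\sum1/\lambda_j=T$. Its heat kernel $p_s(x,y)$ is symmetric and nonnegative, with $\int p_s(x,y)\,d\mu(y)\le1$. Extend $p_s(x,\cdot)$ to the network with minimal energy.

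For $m\in2^{\mathbb Z}$, put $u_{x,m}=\min\{(p_s(x,\cdot)-1/m)^+,1/m\}$. These truncations satisfy
$$\sum_mu_{x,m}^2\ge p_s(x,\cdot)^2/16,\qquad\sum_m\mathcal E(u_{x,m})=\mathcal E(p_s(x,\cdot)).$$
Markov's inequality in each variable gives
$$\mu\{u_{x,m}>0\}\le m,\qquad\int u_{x,m}(y)^2d\mu(x)\le1/m.$$
Apply (4) with the largest height $r(s,m)\le s/(16\sqrt m)$. Summing over $m$ and integrating over $x$ gives
$$\frac1{16}\sum_je^{-2\lambda_js}\le\frac s{16}\sum_j\lambda_je^{-2\lambda_js}+\sum_m\frac{\mu\{m_{r(s,m)}\le m\}}m.$$
Now integrate over $s>0$. The first two terms become $T/32$ and $T/64$. For fixed $m$ and $r$, the times with $r(s,m)=r$ form an interval of length at most $16Mr\sqrt m$. Therefore
$$T\lesssim M\sum_rr\int m_r(y)^{-1/2}d\mu(y)=M\sum_\alpha t_\alpha.$$

The heights of the pieces are bounded above, because $\int u^2d\mu\le T\mathcal E(u)$. For each set $A$, retain only the highest piece with that set. This leaves at most $2^n$ pieces and at least half of the share.

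**Part (a).** Write $u=u_\alpha$. Choose $l>0$ with
$$\mu(A_\alpha\cap\{u>l\})\le\mu_\alpha/16\le\mu(A_\alpha\cap\{u\ge l\}).$$
By minimality, $(u-l)^+$ was not admissible when $\alpha$ was chosen. So
$$\|(u-l)^+\|_\alpha^2\le t_\alpha\mathcal E(u)/4\le\|u\|_\alpha^2/4.$$
The triangle inequality gives $l^2\mu_\alpha\ge\|u\|_\alpha^2/4\ge t_\alpha\mathcal E(u)/4$. Thus $\bar u_\alpha=\min(u/l,1)$ has energy at most $4c_\alpha$.

Order the pieces of one height by time of selection, and put
$$\theta_\alpha=\Big(2\min\big\{\bar u_\alpha,\,1-\max_{\gamma<\alpha}\bar u_\gamma\big\}-1\Big)^+,$$
where an empty maximum is zero. The sets $\Omega_\alpha$ are disjoint. Earlier functions vanish on $A_\alpha$, so $\theta_\alpha=1$ on $A_\alpha\cap\{u\ge l\}$. By disjointness,
$$\sum\mathcal E(\theta_\alpha)\le4\sum\mathcal E(\bar u_\alpha)\le16\sum c_\alpha.$$
Removing the pieces with $\mathcal E(\theta_\alpha)>32c_\alpha$ loses at most half of the share at each height.

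**Part (b).** Let $R$ be the remaining set when $\alpha$ was chosen. Consider the Dirichlet form on $L^2(A_\alpha,\mu)$ obtained by minimizing $\mathcal E$ over extensions that vanish on $R\setminus A_\alpha$. Let $p$ be its heat kernel at time $s$ from a fixed point, and let $\psi(s)=\|p\|_\alpha^2$.

Suppose $\psi>4/\mu_\alpha$. The support of $(p-\psi/4)^+$ in $R$ has mass at most $4/\psi<\mu_\alpha$, so this function is not admissible. Since $p^2\le((p-\psi/4)^+)^2+\psi p/2$, we get
$$\psi/2\le2r_\alpha\psi^{-1/2}\mathcal E(p).$$
As $\psi'=-2\mathcal E(p)$, it follows that $(\psi^{-1/2})'\ge1/(4r_\alpha)$. Hence
$$\psi(s)\le\max(4/\mu_\alpha,\,16r_\alpha^2/s^2).$$
The heat trace at time $2\delta t_\alpha$ is therefore at most $16/\delta^2$. So at most $16e^2/\delta^2\le120/\delta^2$ eigenvalues lie below $1/(\delta t_\alpha)$. Take the corresponding eigenfunctions as the $e_j$. Functions vanishing off $\Omega_\alpha$ vanish on $R\setminus A_\alpha$, so (b) follows. ∎

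The next lemma shrinks a piece so that a given function of small energy has bounded oscillation on it.

**Lemma 3.** *There are universal constants $c_0>0$ and $K_0\ge1$ with the following property. Let $\Psi$ have finitely many coordinates in $\mathcal H$, with $\int_{\Omega_\alpha}|\Psi'|^2\le c_\alpha$. Then there is $\chi\in\mathcal H$, with $0\le\chi\le1$ and $\{\chi>0\}\subseteq\Omega_\alpha$, such that*
$$\operatorname{diam}\Psi(\{\chi>0\})\lesssim1,\qquad\mathcal E(\chi)\le K_0c_\alpha,\qquad\mu(A_\alpha\cap\{\chi\ge2c_0\})\ge c_0\mu_\alpha,$$
*and*
$$\mathcal E(\chi,\chi g^2)\le\frac{K_0}{t_\alpha}\|\chi g\|_\alpha^2\qquad\text{for all }g\in\mathcal H.\tag5$$

*Proof.* Write $\theta=\theta_\alpha$. Let $\omega$ be a standard normal vector, and put $u=\theta e^{\mathrm i\langle\omega,\Psi\rangle}$. Then $\mathbb E\,\mathcal E(u)\le33c_\alpha$ and $\|u\|_\alpha^2\ge\mu_\alpha/16$.

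Apply Lemma 2(b) with $\delta=1/1056$ to the real and imaginary parts of $u$, and take expectations:
$$\frac{\mu_\alpha}{32}\le\sum_j\iint_{A_\alpha^2}e^{-|\Psi(x)-\Psi(y)|^2/2}\,\theta(x)e_j(x)\theta(y)e_j(y)\,d\mu\,d\mu.$$
Bound the product of the last four factors by $\frac12(e_j(x)^2\theta(y)^2+e_j(y)^2\theta(x)^2)$. It follows that some $x_0\in A_\alpha$ satisfies
$$\int_{A_\alpha}e^{-|\Psi(x_0)-\Psi(y)|^2/2}\theta(y)^2d\mu(y)\gtrsim\mu_\alpha.$$
Thus, for universal constants $K$ and $c_1\in(0,1]$, the function
$$\bar\theta=\theta\min\{1,(K-|\Psi-\Psi(x_0)|)^+\}$$
has $\|\bar\theta\|_\alpha^2\ge2c_1\mu_\alpha$ and $\mathcal E(\bar\theta)\le66c_\alpha$.

Put $K_0=66/c_1$. Let $\chi$ maximize $(K_0/t_\alpha)\|\chi\|_\alpha^2-\mathcal E(\chi)$ among the functions in $\mathcal H$ that take values in $[0,1]$ and vanish wherever $\bar\theta$ does. A maximizer exists by weak compactness.

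Comparison with $\bar\theta$ shows that the maximum is at least $66c_\alpha$. This gives $\|\chi\|_\alpha^2\ge c_1\mu_\alpha$ and $\mathcal E(\chi)\le K_0c_\alpha$. The mass bound follows with $c_0=c_1/5$. Finally, (5) is the first-order condition for the feasible variation $\chi(1-\epsilon g^2)$. ∎

### B.2. Bumps and Matrix Weights

Number the heights $r_k=r_0M^{-k}$, starting from the largest one used, and call $k$ the *level*. We process the levels in increasing order and keep some of the pieces. Each kept piece $\alpha$ receives functions $\chi_\alpha,\eta_\alpha,\varphi_\alpha$ and a vector function $z_\alpha$, all vanishing off $O_\alpha=\{\chi_\alpha>0\}$. Each level $i$ receives a threshold $a_i\in[\frac14,\frac12]$.

With sums over the kept pieces of level $i$, put
$$x_i=\sum_\alpha\chi_\alpha^2\in[0,1],\qquad\eta^{(i)}=\sum_\alpha\eta_\alpha,\qquad\tau_k=\sum_{i<k}x_i.$$
The following functions on the network have coordinates indexed by the kept pieces of levels $i<k$:

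- the vector $U_k=(r_\alpha\varphi_\alpha)_\alpha$;
- the diagonal matrix $N_k$, with entry $(1+\tau_k-\tau_i)^{-2}$ for a piece of level $i$;
- a symmetric matrix $Q_k$, defined recursively below from the empty matrix $Q_0$.

Lemma 4 shows inductively that $Q_k$ is positive definite. Level $k$ is processed in three steps.

**Step 1: selection.** Let $\Psi_k$ list the functions $M^{(k-i)/2}(\chi_\alpha,\eta_\alpha,z_\alpha)$ over the kept pieces of all levels $i<k$. Call a vertex *$(i,k)$-critical* if the value of $\eta^{(i)}$ there is within $M^{-(k-i)/4}$ of $a_i$ or of $a_i+\frac14$. Keep a piece $\beta$ of level $k$ if it passes two tests:

1. $\int_{\Omega_\beta}|\Psi_k'|^2\le c_\beta$.
2. The vertices of $A_\beta$ that are $(i,k)$-critical for some $i<k$ have mass less than $c_0\mu_\beta$.

For a kept piece, obtain $\chi_\beta$ from Lemma 3 with $\Psi=\Psi_k$. Choose a vertex $v_\beta\in A_\beta\cap O_\beta$ that is not critical for any $i<k$.

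**Step 2: bumps.** Let $\eta_\beta$ minimize energy subject to $\eta_\beta=1$ on $\{\chi_\beta\ge2c_0\}$ and $\eta_\beta=0$ on $\{\chi_\beta\le c_0\}$. Then $0\le\eta_\beta\le1$ and $\mathcal E(\eta_\beta)\lesssim c_\beta$.

For a piece $\gamma$ of level $l>k$, let $f_{k\gamma}$ be the fraction of its mass that is $(k,l)$-critical. If $a_k$ is uniform on $[\frac14,\frac12]$, then $f_{k\gamma}$ has mean at most $16M^{-(l-k)/4}$. So we can fix $a_k$ such that, summing over all pieces of later levels,
$$\sum_\gamma t_\gamma f_{k\gamma}\le16\sum_\gamma t_\gamma M^{-(l(\gamma)-k)/4}.\tag6$$
Put $\varphi_\beta=\min\{(\eta_\beta-a_k)^+,\frac14\}$.

**Step 3: weights.** Take the functions $e_j$ of Lemma 2(b) with $\delta=1/(2K_0)$. Their number is at most a universal constant $q$. Put
$$Q_\beta=Q_k(v_\beta),\qquad y_j=\int_{A_\beta}\chi_\beta U_ke_j\,d\mu.$$
Let $P_\beta$ be the orthogonal projection onto the orthogonal complement of the vectors $Q_\beta^{1/2}y_j$. Define
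$$Y_\beta=P_\beta Q_\beta^{1/2}U_k,\qquad I_\beta=\int\chi_\beta^2|Y_\beta'|^2,\qquad z_\beta=\frac{\chi_\beta Y_\beta}{\sqrt{|Y_\beta|^2+I_\beta/\mathcal E(\chi_\beta)}},$$
with $z_\beta=0$ if $I_\beta=0$. The map $Y\mapsto Y/\sqrt{|Y|^2+s^2}$ is $(1/s)$-Lipschitz. Hence $|z_\beta|\le\chi_\beta$ and $\mathcal E(z_\beta)\le4\mathcal E(\chi_\beta)\lesssim c_\beta$.

Finally, with $c=1/96$, set
$$B_\beta=Q_\beta^{1/2}\big(c\chi_\beta^2P_\beta-\tfrac14z_\beta z_\beta^\top\big)Q_\beta^{1/2}+\chi_\beta^2N_k(v_\beta),\qquad Q_{k+1}=\Big(Q_k+\sum_\beta B_\beta\Big)\oplus I.\tag7$$
The identity block corresponds to the new coordinates. The update enlarges the weight in all but boundedly many directions.

**Lemma 4.** *The following hold if $M$ is a sufficiently large universal constant.*

*(a) The total share $S$ of the kept pieces satisfies $S\gtrsim T$.*

*(b) Let $\alpha,\beta$ be kept pieces of levels $i<k$. On $O_\beta$, either $\varphi_\alpha=0$ throughout, or $\varphi_\alpha\ge\frac12M^{-(k-i)/4}$ throughout. In the second case we call $\alpha$ an* ancestor *of $\beta$. In both cases, $\mathcal E(\varphi_\alpha,u)=0$ for every $u\in\mathcal H$ vanishing off $O_\beta$.*

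*(c) $Q_k\succeq N_k$ everywhere. If $\beta$ has level $k$ and $v,v'\in O_\beta$, then $Q_k(v)\preceq2Q_k(v')$ and $N_k(v)\preceq2N_k(v')$.*

*(d) $\sum_\beta I_\beta\lesssim S$.*

*Proof.* (a) Let $S_i$ be the share of all pieces of level $i$. The sets $\Omega_\beta$ of level $k$ are disjoint, so the first test removes share at most
$$r_k^2\mathcal E(\Psi_k)\lesssim\sum_{i<k}M^{-(k-i)}S_i.$$
Summed over $k$, this is an $O(1/M)$ fraction of the total share. By (6), the second test removes an $O(M^{-1/4})$ fraction. For large $M$, at least half of the share remains.

(b) By Lemma 3, the list of all functions $\chi_\alpha,\eta_\alpha,z_\alpha$ of level $i$ has oscillation $O(M^{-(k-i)/2})$ on $O_\beta$. Since the supports are disjoint, $\eta^{(i)}$ is the Euclidean norm of $(\eta_\alpha)_\alpha$. Its oscillation is therefore at most $\frac12M^{-(k-i)/4}$ for large $M$, and so is that of each $\eta_\alpha$.

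The vertex $v_\beta$ is not critical. Hence, throughout $O_\beta$, the function $\eta_\alpha$ stays below $a_i$, or strictly between $a_i$ and $a_i+\frac14$, or above $a_i+\frac14$. In the last two cases it exceeds $a_i$ by at least $\frac12M^{-(k-i)/4}$.

In the first and third cases, $\varphi_\alpha$ is constant on $O_\beta$. In the second, $\varphi_\alpha=\eta_\alpha-a_i$ on $O_\beta\subseteq\{c_0<\chi_\alpha<2c_0\}$. The orthogonality then follows from the minimality of $\eta_\alpha$.

(c) We use induction on $k$. For $i<k$, the induction hypothesis and (7) give
$$Q_{i+1}\succeq\big((1-x_i/2)Q_i+(x_i/2)N_i\big)\oplus I.$$
Hence $Q_k\succeq N_k$ and $Q_i\oplus0\preceq2^{k-i}Q_k$.

Let $v,v'\in O_\beta$. Since $\sum_{i<k}|x_i(v)-x_i(v')|\le\frac14$ for large $M$, we have $N_k(v)\preceq2N_k(v')$.

At level $i<k$, at most two pieces $\alpha$ have $v$ or $v'$ in $O_\alpha$. For each of them, the oscillation bound and $N_i(v_\alpha)\preceq Q_\alpha$ give
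$$B_\alpha(v)-B_\alpha(v')\preceq O(M^{-(k-i)/2})\,Q_\alpha.$$
Also $Q_\alpha\oplus0\preceq2^{k-i+1}(Q_k(v)+Q_k(v'))$. Summing over $i$, we get for large $M$
$$Q_k(v)-Q_k(v')\preceq\tfrac13(Q_k(v)+Q_k(v')),$$
which is the claim.

(d) Fix $\beta$, drop its subscript, and put $I'=\int|Y|^2(\chi')^2$. By (b), $\mathcal E(Y,\chi^2Y)=0$, that is,
$$I=-2\int\chi\chi'\langle Y,Y'\rangle.\tag8$$
Expanding derivatives then gives $\mathcal E(\chi Y)=I'$ and $\mathcal E(\chi,\chi|Y|^2)=I'-I$.

Every coordinate of $\chi Y$ is orthogonal to every $e_j$. So (5) and Lemma 2(b) give $I'-I\le I'/2$, that is, $I'\le2I$. Applying the Cauchy–Schwarz inequality to (8) yields
$$I\le2\sqrt{I'+I}\,\Big(\int\langle z,Y'\rangle^2\Big)^{1/2},\qquad\text{so}\qquad\int\langle z,Y'\rangle^2\ge I/12.$$

Let $\Phi_k=\int\langle Q_kU_k',U_k'\rangle$. The values of $z_\beta$ lie in the range of $P_\beta$, so (7) and (c) give
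$$\Phi_{k+1}-\Phi_k\le\Big(\frac1{96}-\frac1{48}\Big)\sum_\beta I_\beta+2\int x_k\langle N_kU_k',U_k'\rangle+\sum_\beta r_k^2\mathcal E(\varphi_\beta),$$
where $\beta$ ranges over level $k$. For each $i$, comparison with an integral shows that $\sum_{k>i}x_k(1+\tau_k-\tau_i)^{-2}\le4$ pointwise. Thus the last two terms, summed over $k$, total at most $9\sum_\alpha r_\alpha^2\mathcal E(\varphi_\alpha)\lesssim S$. Since $\Phi_0=0$ and $\Phi_k\ge0$, (d) follows. ∎

### B.3. The Local Dimension

**Lemma 5.** *For each kept piece $\beta$ of level $k$, there is a matrix $G_\beta\succeq0$ with $\operatorname{tr}G_\beta\lesssim J$ such that, almost everywhere on $O_\beta$ and for all $\xi$,*
$$\langle\xi,U_k'\rangle^2\le\langle G_\beta\xi,\xi\rangle\,\big(|U_k'|^2+|Y_\beta'|^2\big).$$

*Proof.* Evaluate $Q_i,N_i,x_i,\tau_i$ at $v_\beta$.

**One update.** Write $Q=Q_i$ and $x=x_i$, and let $Q^+$ be the first block of $Q_{i+1}$. If $x>0$, then $v_\beta\in O_\gamma$ for one piece $\gamma$ of level $i$. Put
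$$E=Q_\gamma^{1/2}\big(cx(I-P_\gamma)+\tfrac14z_\gamma z_\gamma^\top\big)Q_\gamma^{1/2}.$$
This matrix has rank at most $q+1$. By Lemma 4(c),
$$0\preceq E\preceq\tfrac34xQ,\qquad Q^+\succeq(1+cx/2)(Q-E).$$
With $E'=(Q-E)^{-1}-Q^{-1}$, we obtain
$$(Q^+)^{-1}\preceq e^{-cx/4}(Q^{-1}+E'),\qquad0\preceq E'\preceq3xQ^{-1},\qquad\operatorname{rank}E'\le q+1.\tag9$$
This also holds when $x=0$, with $E'=0$.

**Many updates.** Fix a set of pieces, all of levels below some $i_0\le k$. Let $\Sigma_i$ be the corresponding principal submatrix of $Q_i^{-1}$, for $i\ge i_0$. The relations (9) pass to principal submatrices.

For any $p$, one update therefore multiplies the product of the $p$ largest eigenvalues of $\Sigma_i$ by at most $e^{-pcx_i/4}(1+3x_i)^{q+1}$. Here we use that this product is the norm of the $p$th exterior power, which is submultiplicative. Take $p=\lceil24(q+1)/c\rceil$. If the set has at least $p$ elements, the $p$th largest eigenvalue satisfies
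$$\lambda_p(\Sigma_k)\le\|\Sigma_{i_0}\|\,e^{-c(\tau_k-\tau_{i_0})/8}.\tag{10}$$

**Grouping by age.** The *age* of an ancestor of level $i$ is $\tau_k-\tau_i$. It is at most $2^n$, the bound on the number of pieces. Each level contains at most one ancestor, and such a level has $x_i\ge c_0^2$. So at most $g/c_0^2$ ancestors have age below $g$.

Let $g_1$ be a large universal constant, and let $g_{j+1}=e^{cg_j/24}$. There are $O(1)$ ancestors of age below $g_1$. Put the others into groups according to the interval $[g_j,g_{j+1})$ that contains their age. There are $O(J)$ nonempty groups.

For group $j$, let $i_0$ be one more than its largest level. Then $\tau_k-\tau_{i_0}\ge g_j-1$. Also, $Q_{i_0}\succeq N_{i_0}$ gives $\|\Sigma_{i_0}\|\le(1+g_{j+1})^2$. By (10), the eigenvalues of $\Sigma_k$ beyond the first $p$ sum to at most
$$c_0^{-2}g_{j+1}(1+g_{j+1})^2e^{-c(g_j-1)/8}\lesssim1.$$

**The matrix.** Let $X$ be the coordinate subspace of the ancestors. Let $Z\subseteq X$ consist of the vectors orthogonal to

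- the coordinates of age below $g_1$;
- the top $p$ eigenvectors of each group, or all of them for a smaller group;
- the vectors $y_j$ of Step 3.

Let $\Pi_X$ and $\Pi_Z$ be the orthogonal projections. Then $Z$ has codimension $O(J)$ in $X$, and $\operatorname{tr}(\Pi_ZQ_\beta^{-1})\lesssim J$. Put
$$G_\beta=(\Pi_X-\Pi_Z)+\Pi_ZQ_\beta^{-1}\Pi_Z.$$
On $O_\beta$, the function $U_k$ takes values in $X$, by Lemma 4(b). Since $\Pi_Z\xi\perp y_j$, the projection $P_\beta$ fixes $Q_\beta^{-1/2}\Pi_Z\xi$. Hence
$$\langle\xi,U_k'\rangle=\langle(\Pi_X-\Pi_Z)\xi,U_k'\rangle+\langle Q_\beta^{-1/2}\Pi_Z\xi,Y_\beta'\rangle.$$
The Cauchy–Schwarz inequality completes the proof. ∎

### B.4. The Random Prices

From now on we consider only kept pieces. If two bumps are positive at a common point, then one piece, say $\alpha$, is an ancestor of the other, $\beta$. Lemma 4(b) then gives
$$r_\alpha\varphi_\alpha\ge2r_\beta\varphi_\beta\quad\text{everywhere.}\tag{11}$$

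**Choosing the signs.** Let $u_\alpha=(\sigma_ir_\alpha\varphi_\alpha(i))_{i\in[n]}$ and $S'=\sum|u_\alpha|$. Since $\varphi_\alpha=\frac14$ on $\{\chi_\alpha\ge2c_0\}$, we have $S'\gtrsim S$.

By (11), the vectors with $|u_\alpha|\in[2^j,2^{j+1})$ have disjoint supports. If there are $n_j$ of them, the matrix with columns $u_\alpha$ has at least $n_j$ singular values of size at least $2^j$. The sum of its singular values is therefore at least $\sum_j2^{j-1}n_j\ge S'/4$. By polar decomposition, after enlarging $\mathbb R^n$, there are orthonormal vectors $W_\alpha$ with
$$\langle W_\alpha,u_\alpha\rangle\ge0,\qquad\sum_\alpha\langle W_\alpha,u_\alpha\rangle\ge S'/4.$$
Let $g$ be a standard normal vector in the enlarged space. The signs $\zeta_\alpha=\operatorname{sign}\langle W_\alpha,g\rangle$ are independent.

Define coefficients level by level. For $\beta$ of level $k$, let $\xi_{<k}$ be the vector of coefficients of earlier levels, and put
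$$\xi_\beta=\zeta_\beta\,\mathbf 1\{\langle G_\beta\xi_{<k},\xi_{<k}\rangle\le2\operatorname{tr}G_\beta\},\qquad F=\sum_\beta\xi_\beta r_\beta\varphi_\beta.$$
The coefficients are martingale differences bounded by 1, so $\mathbb E\,\xi\xi^\top\preceq I$. By Markov's inequality, $\mathbb P(\xi_\beta\ne0)\ge\frac12$.

**Deterministic bounds.** Let $U=(r_\alpha\varphi_\alpha)_\alpha$, and put
$$\rho^2=|U'|^2+\sum_\beta\chi_\beta^2|Y_\beta'|^2,\qquad\rho_e=\int_e\rho.$$
By the Cauchy–Schwarz inequality and Lemma 4(d), $\sum_ew_e\rho_e^2\le\int\rho^2\lesssim S$.

At a given point, consider the last piece $\beta$ with $\xi_\beta\ne0$ and $\varphi_\beta>0$. Where there is no such piece, $F'=0$ almost everywhere. Elsewhere $\chi_\beta>c_0$, and almost everywhere
$$F'=\langle\xi_{<k},U_k'\rangle+\xi_\beta r_\beta\varphi_\beta'.$$
Lemma 5 gives $|F'|\lesssim\sqrt J\rho$, and so $|F(i)-F(j)|\lesssim\sqrt J\rho_{ij}$.

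By (11), the nonzero coordinates of $U(i)$ decrease geometrically. Hence $|F(i)|\le2|U(i)|\le2\rho_{0i}$.

**Correlation with demand.** The indicator in $\xi_\beta$, and the component of $g$ orthogonal to $W_\beta$, are jointly independent of $\langle W_\beta,g\rangle$. Therefore
$$\mathbb E\sum_i\sigma_ig_iF(i)=\sqrt{2/\pi}\sum_\beta\mathbb P(\xi_\beta\ne0)\langle W_\beta,u_\beta\rangle\ge S'/11.$$
Let $\hat g_i=g_i\mathbf 1\{|g_i|\le K\}$, where the universal constant $K$ makes $\mathbb E(g_i-\hat g_i)^2\le22^{-2}$. Then $\mathbb E|\langle u_\beta,g-\hat g\rangle|\le|u_\beta|/22$. So replacing $g_i$ by $\hat g_i$ on the left leaves at least $S'/22$.

Given $g$, draw independent signs $\varepsilon_i$ with means $\hat g_i/K$. Unconditionally they are independent and uniform, and
$$\Gamma:=\mathbb E\sum_i\sigma_i\varepsilon_iF(i)\ge S'/(22K)\gtrsim S.$$
Multiply $F$ and all $\rho_e$ by $T/\Gamma$. The correlation becomes $T$, and $\sum w_e\rho_e^2\lesssim T^2/S\lesssim T$. Enlarging the $\rho_e$ by a universal factor proves Proposition 2. ∎

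## Appendix C: Proof of Theorem 2

Notation for the construction is local to this appendix. For a vector $x$ with sum zero on a finite metric space $V$, let $\|x\|_V$ be the minimum cost of transporting $x^-$ to $x^+$. It equals the maximum of $\langle g,x\rangle$ over 1-Lipschitz functions $g$.

Fix integers $k\ge2$ and $N\ge1$, and let $\epsilon=1/(4k)$. The variables $\zeta$ below are independent. They are either all uniform signs or all standard normal; the spaces and coefficients are the same in both cases. A *block* of weight $a\ge0$ is a random vector
$$\frac aN\sum_{t=1}^N\zeta_{v_t}(\delta_{v_t}-\delta_u).$$
We call the points $v_t$ its *sites*.

### C.1. The Inductive Construction

**Lemma 6.** *For $j=0,\dots,k$, there is a finite metric space $V_j$, all of whose points are within distance 1 of a base point. It carries vectors $\pi_1,\dots,\pi_k$ with sum zero, and 1-Lipschitz functions $g_1,\dots,g_k$ vanishing at the base point, with the following properties.*

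*(a) For $i>j$, $\pi_i$ and $g_i$ are deterministic, and $\|\pi_i\|_1\le B_j$. For $i\le j$, $\pi_i$ is a sum of blocks of total weight at most $B_j$, and $g_i$ is a function of the $\zeta$'s. No site is used twice.*

*(b) $\langle g_i,\pi_l\rangle=0$ whenever $l>j$ and $l\ne i$. In the case of signs, $\mathbb E\langle g_i,\pi_i\rangle\ge(1-\epsilon)^{2j}$ for all $i$.*

*(c) For all real $\theta_{j+1},\dots,\theta_k$,*
$$\mathbb E\Big\|\sum_{i\le j}\pi_i+\sum_{i>j}\theta_i\pi_i\Big\|_{V_j}\le(2+4j\epsilon)\,\mathbb E\max\{|\zeta_1|,\dots,|\zeta_j|,|\theta_{j+1}|,\dots,|\theta_k|\}.$$

*Here $B_0=4k^2$, $T_j=\lceil80B_j^2/\epsilon^5\rceil$ and $B_{j+1}=16\cdot2^{T_j}B_j$; these numbers do not depend on $N$. The sizes satisfy $|V_0|=(2k^2+1)^k$ and $|V_{j+1}|\le N(2|V_j|)^{T_j+1}$.*

*Proof.* **The base.** Let $R=2k^2$, and give $V_0=\{0,\dots,R\}^k$ the metric $\|x-x'\|_\infty/R$, with the origin as base point. Let $P$ be the uniform distribution on $\{0,\dots,R-1\}^k$. For $I\subseteq[k]$, let $S_I$ be translation by the indicator vector of $I$. Put
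$$\pi_i=R(S_{\{i\}}P-P),\qquad g_i(x)=x_i/R.$$
Properties (a) and (b) are immediate.

Telescoping gives
$$R(S_I-1)P-\sum_{i\in I}\pi_i=R\sum_{i\in I}(S_{\{i\}}-1)(S_{I\cap[i-1]}-1)P.$$
Since $\|(S_{I\cap[i-1]}-1)P\|_1\le2k/R$, the right side has norm at most $2k|I|/R$. Also $\|R(S_IP-S_{[k]\setminus I}P)\|_{V_0}\le1$. Thus $\|\sum\theta_i\pi_i\|_{V_0}\le2$ for every sign vector $\theta$, and (c) follows by convexity.

**Expanding a lane.** Given stage $j<k$, put $l=j+1$ and
$$\pi=\pi_l,\quad g=g_l,\quad\gamma=\langle g,\pi\rangle,\quad\nu=\|\pi^+\|_1,\quad A=20B_j/\epsilon^4,\quad T=T_j.$$
By (b), and by (c) with Jensen's inequality, $\frac12\le\gamma\le3$. Since $|g|\le1$, we have $\frac14\le\gamma/2\le\nu\le B_j$.

A *lane* $e$ is an edge from a point $u$ to a point $v$, with a length $L_e$ and a flow $q_e\ge0$. To *expand* it, delete it and insert a copy of $V_j$ with distances multiplied by $L_e/(2A)$. For each point $x$ of the copy, add two new lanes:

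| Lane | Length | Flow |
|---|---|---|
| $u\to x$ | $L_e(A+g(x))/(2A)$ | $q_e\pi^-(x)/\nu$ |
| $x\to v$ | $L_e(A-g(x))/(2A)$ | $q_e\pi^+(x)/\nu$ |

Let $\pi_i^e$ and $g_i^e$ be the vectors and functions on this copy, with fresh random variables. Write $\partial e=\delta_v-\delta_u$. Summing over the new lanes $e'$, we have
$$q_e\partial e=\frac{q_e}\nu\pi_l^e+\sum_{e'}q_{e'}\partial e',\qquad\sum_{e'}q_{e'}L_{e'}=\varrho\,q_eL_e,\qquad\varrho:=1-\frac\gamma{2A\nu}.\tag{12}$$

Start with one lane from $o$ to $z$, of length 1 and flow $q$. Expand all lanes for $T$ generations. Let $W$ be the resulting graph with its shortest-path metric. Every point of $W$ is within distance 1 of $o$.

For an expanded lane, put $\omega_e=q_eL_e/(2A\nu)$. Since $T\ge4AB_j/\epsilon$, we have $\varrho^T\le e^{-1/\epsilon}\le\epsilon$. By (12), $\gamma\sum_e\omega_e=q(1-\varrho^T)$. Choose $q$ so that $\sum_e\omega_e=1$. Then $\gamma\le q\le4$.

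Put $\hat\pi_i=\sum_e(q_e/\nu)\pi_i^e$. By (12), and by transporting within each copy,
$$\|q(\delta_z-\delta_o)-\hat\pi_l\|_W\le4\epsilon,\qquad\Big\|\sum_e\frac{q_e}\nu x^e\Big\|_W\le\sum_e\omega_e\|x^e\|_{V_j}\tag{13}$$
for any vectors $x^e$ with sum zero on the copies.

**Extending the prices.** Define a function $\hat g$ on $W$ generation by generation. Suppose its slope on $e$ is $p_e=(\hat g(v)-\hat g(u))/L_e$. On the inserted copy, put
$$\hat g(x)=\frac{\hat g(u)+\hat g(v)}2+\frac{L_e}{2A}\big(p_eg(x)+\eta_e(x)\big),$$
with $\eta_e$ chosen below. The two new lanes at $x$ then have slopes
$$p_e+\frac{\eta_e(x)}{A+g(x)}\qquad\text{and}\qquad p_e-\frac{\eta_e(x)}{A-g(x)}.\tag{14}$$

For $\hat g_l$, start with the values $0$ at $o$ and $1$ at $z$, and take $\eta_e=0$. All slopes equal 1, and $\hat g_l$ is 1-Lipschitz.

For $\hat g_i$ with $i\ne l$, start with the value $0$ at both $o$ and $z$, and take
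$$\eta_e=(1-\epsilon)\mathbf 1\{|p_e|\le\epsilon\}\,g_i^e.$$
All slopes are at most $\epsilon+2/A\le1$ in absolute value, and the function is 1-Lipschitz on each copy. So it is 1-Lipschitz on $W$.

On each copy, $\hat g_i$ is a combination of a constant, $g$ and $g_i^e$. Hence $\langle\hat g_i,\hat\pi_{l'}\rangle=0$ for all $i$ and all $l'>l$ with $l'\ne i$.

Now fix $i\ne l$. Average over the new lanes of $e$ with weights $q_{e'}L_{e'}$. By (14), the mean change of slope is a multiple of $\langle\eta_e,\pi_l^e\rangle=0$, and each change is at most $2/A$ in absolute value. So the $\omega$-weighted mean of $p_e^2$ in generation $t$ is at most $4t/A^2$. Since $T\le5AB_j/\epsilon$, every realization satisfies
$$\sum_e\omega_e\mathbf 1\{|p_e|>\epsilon\}\le\frac{4T}{A^2\epsilon^2}\le\epsilon.$$
The slope $p_e$ is independent of the variables in copy $e$. Also $\mathbb E\langle g,\pi_i\rangle=0$, by (b) if $i>l$, and because blocks have mean zero if $i<l$. In the case of signs, it follows that
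$$\mathbb E\langle\hat g_i,\hat\pi_i\rangle\ge(1-\epsilon)^2\,\mathbb E\langle g_i,\pi_i\rangle.$$

**Creating new demands.** Form $V_{j+1}$ by joining $N$ independent copies of $W$ at the point $o$, which is the new base point. Let $z_t$ be the endpoint $z$ of copy $t$.

For $i\ne l$, the new $\pi_i$ is the average of the $N$ copies of $\hat\pi_i$, and the new $g_i$ equals $\hat g_i$ on each copy. For $i=l$, put
$$\pi_l=\frac qN\sum_{t=1}^N\zeta_{z_t}(\delta_{z_t}-\delta_o),\qquad g_l=\operatorname{sign}(\zeta_{z_t})\,\hat g_l\ \text{ on copy }t.$$
In the case of signs, $\langle g_l,\pi_l\rangle=q\ge\gamma$. This completes (b).

For (c), condition on $\zeta_{z_t}$ in copy $t$. Apply (13), and then the old property (c) with $\theta_l=\zeta_{z_t}$. The additional error is at most $4\epsilon\,\mathbb E|\zeta|$, as required.

The flows of generation $t$ sum to $2^tq$, so $\sum_eq_e/\nu\le16\cdot2^T$. This gives (a). Generation $t$ has $(2|V_j|)^t$ lanes, which gives the size bound. ∎

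### C.2. The Newsvendor Instance

Take $N=\lceil16k^4B_k^2\rceil$. The recursions of Lemma 6 give $B_{j+1}\le2^{B_j^{O(1)}}$ and $\log|V_k|\le B_k^{O(k)}$. Hence
$$\log^*|V_k|\lesssim k.\tag{15}$$

Suppose $\kappa\le k$. Use $V_k$ as the set of locations, with $s_0=0$, $h=2$ and $b=2\kappa$.

Write $\pi_i=X_i-Y_i$, where $X_i$ collects the terms $\delta_{v_t}$ of the blocks and $Y_i$ collects the terms $\delta_u$. Then
$$\mathbb E\|Y_i\|_1\le B_k/\sqrt N\le1/(4k^2).$$
The vectors $X_i$ have disjoint supports, and $X=\sum_iX_i$ has independent coordinates $\sigma_v\zeta_v$, with $\sigma_v=0$ away from the sites. Set $m_v=1+\sqrt k\,\sigma_v$.

**Independent demands.** By (1), the function $x\mapsto C(\mathbf m,\mathbf m+x)$ is subadditive. It is at most $b\|x\|_1$, and it is at most $\|x\|_{V_k}$ when $x$ has sum zero. Lemma 6(c) therefore gives
$$\mathbb E[C(\mathbf m,\mathbf m+X)]\le3\,\mathbb E\max_{i\le k}|\zeta_i|+\tfrac12.$$
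Thus $C_f^*\le4$ for signs, and $C^*_{\mathcal N}\lesssim\sqrt{\log k}$ for normal variables. Both costs are positive, by the symmetrization bound in A.3.

**Uncorrelated demands.** Let the $\zeta$'s be signs. Independently, let $I$ be uniform on $[k]$ and let $\varepsilon$ be a uniform sign. The demand
$$\tilde{\mathbf D}=\mathbf m+\varepsilon\sqrt k\,X_I$$
is nonnegative, and has the same mean and covariance as $\mathbf m+X$.

The price vector $\lambda=\varepsilon g_I$ is feasible in (1) and has mean zero. By Lemma 6(b), $\mathbb E\langle g_i,\pi_i\rangle\ge\frac12$ for each $i$. So, for every $\mathbf y$,
$$\mathbb E[C(\mathbf y,\tilde{\mathbf D})]\ge\sqrt k\,\mathbb E\langle g_I,X_I\rangle\ge\sqrt k\Big(\frac12-\frac1{4k^2}\Big)\ge\frac{\sqrt k}4.$$
Hence $C^*/C_f^*\ge\sqrt k/16$, and $C^*/C^*_{\mathcal N}\gtrsim\sqrt{k/\log k}$.

**Choice of $k$.** If $J$ exceeds a universal constant, then by (15) we can choose $k\ge2$ of order $J$ with $|V_k|\le n$. If also $\kappa\le k$, both claims of the theorem follow.

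In all remaining cases $J\lesssim\kappa$, and one location with $m=\sigma=1$ suffices. Under the demand $1\pm1$, stocking 2 units costs $h$. The adversary instead uses the demand $1+\sqrt\kappa$ with probability $1/(1+\kappa)$, and $1-1/\sqrt\kappa$ otherwise. Use the price $b$ in the first event and $-h$ in the second. This price has mean zero, so (1) gives $C^*\ge h\sqrt\kappa$.

Finally, if $\kappa=1$ in these remaining cases, then $J$ is bounded and $C^*_{\mathcal N}\le h\le C^*$. This proves the claim for the normal distribution. ∎
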